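\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\eps{\varepsilon}
\def\Ric{\mathrm{Ric}}
\def\Rm{\mathrm{Rm}}
\def\Scal{\mathrm{Scal}}
\def\dd{\,\mathrm{d}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{\LARGE\bf Sharp Asymptotics for the Coarse Scalar Curvature of Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asoodeh, Gao and Evans defined the coarse scalar curvature of a hyperedge by multi-marginal optimal transport. For hyperedges filling an $\eps$-ball of a $d$-dimensional Riemannian manifold, they bounded it from below by $\eps^2\Scal/(2(d+2))+O(\eps^3)$ and conjectured the reverse bound. We prove the conjecture, with an error $O(\eps^4)$ that cannot be improved. For $N$ uniform samples, the rescaled curvature converges uniformly over the manifold whenever $\eps\to0$ and $N\eps^d/\log N\to\infty$. We also find the leading term for hyperedges of every fixed shape. It is a weighted mean of Ricci curvatures, except for one family of shapes, which contains the acute triangles. For these there is an additional term, which is nonlinear in the sectional curvature of the plane of the hyperedge and is positive whenever that curvature is nonzero.
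\end{abstract}

\section{Introduction}
A hypergraph records interactions among groups of vertices, and it is natural to ask for a curvature attached to each group. For pairs, Ollivier's \emph{coarse Ricci curvature} \cite{Oll} compares the distance between two points with the transport distance between the random walks issuing from them. Asoodeh, Gao and Evans \cite{AGE} extended this comparison to any number of points by multi-marginal transport, and called the result \emph{coarse scalar curvature}. The name rests on their Theorem~3: if hyperedges $E_N$ fill a ball $B(x,\eps)$ in a $d$-dimensional manifold, then
\begin{equation}\label{eq:AGE}
\limsup_{N\to\infty}\kappa(E_N)\ge\frac{\eps^2}{2(d+2)}\Scal(x)+O(\eps^3).
\end{equation}
They left the opposite inequality as a conjecture.

Other transport curvatures of hypergraphs have since been introduced, see e.g.\ \cite{EJ,CDR}, and continuum limits are now well studied for two marginals. Van der Hoorn et al.\ \cite{HLTK} proved convergence to the Ricci curvature on random geometric graphs, Arnaudon, Li and Petko \cite{ALP} treated weighted manifolds, and Garc\'ia Trillos and Weber \cite{GW} obtained rates. Hickok and Blumberg \cite{HB} recovered scalar curvature from a different quantity, a weighted sum of edge curvatures. All of these use two-point expansions with error $O(\eps^3)$. On the multi-marginal side, Carlier, Chenchene and Eichinger \cite{CCE} developed the theory of \emph{Wasserstein medians}, and their Example~2.8 implies that $\kappa=0$ in Euclidean space. To our knowledge, the conjecture has remained open on curved manifolds.

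This paper proves the conjecture and sharpens both inequalities: the limit in \eqref{eq:AGE} exists and equals $\eps^2\Scal(x)/(2(d+2))+O(\eps^4)$. We deduce this from an estimate for arbitrary hyperedges, uniform in the number of vertices, which compares $\kappa(E)$ with the mean Ricci curvature along the geodesics joining the vertices to their median. The difficulty is that the dual problem requires Lipschitz potentials with sum zero. The natural two-point potentials miss this constraint by a cubic polynomial that is as large as the curvature term itself. We split the cubic into pieces, each constant in the direction of one vertex, and these can be subtracted at a quadratically small cost. For one family of shapes the cubic cannot be removed, and there the leading term does change.

Section~\ref{sec:general} fixes notation and proves the general estimate (Theorem~\ref{thm:general}). Section~\ref{sec:shape} finds the limit for every fixed shape (Theorem~\ref{thm:shape}), and Section~\ref{sec:examples} gives examples showing that the results are sharp. The conjecture is proved in Section~\ref{sec:scalar} (Theorem~\ref{thm:main}), along with a version in which the metric and the random walk are both discrete. Section~\ref{sec:conclusion} lists the remaining questions.

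\section{Hyperedge Curvature via Corrected Potentials}\label{sec:general}

\subsection{Notations}
Throughout, $M$ is a smooth closed connected Riemannian manifold of dimension $d\ge2$, with distance $d_M$ and open balls $B(x,r)$. We assume $0<\eps\le\eps_0(M)$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $M$. The arguments are local, so the statements that do not involve sampling also hold on complete manifolds, uniformly on compact sets.

The sign of the curvature tensor is fixed by $\Rm(a,z,z,a)=K(a,z)(|a|^2|z|^2-\langle a,z\rangle^2)$, where $K$ is the sectional curvature. For an orthonormal basis $(e_j)$ we put
\[
\Ric(u,u):=\sum_{j}\Rm(u,e_j,e_j,u),\qquad \Scal:=\frac1d\sum_j\Ric(e_j,e_j),\qquad \beta:=\frac1{2(d+2)}.
\]
Thus $\Scal$ is the mean of $\Ric(u,u)$ over unit vectors, as in \cite{AGE}. The definition of $\Ric$ printed in \cite{AGE} has an extra factor $1/(d-1)$. The expansion of Ollivier used there, and hence \eqref{eq:AGE}, requires the normalization above.

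We write $W_1$ for the $L^1$-Wasserstein distance, $m_x$ for the normalized volume on $B(x,\eps)$, and $\mu$ for the uniform probability measure on the unit ball $\BB\subset\R^d$. For a unit vector $u$, $\Pi_u$ is the orthogonal projection onto $u^\perp$.

\subsection{Coarse Scalar Curvature in a Rescaled Chart}
As in the $\eps$-neighborhood hypergraphs of \cite{AGE}, a \emph{hyperedge} is a set $E=\{x_1,\dots,x_n\}\subset M$ of diameter less than $2\eps$. We take $n\ge2$.

\begin{definition}[\cite{AGE}]\label{def:kappa}
The coarse scalar curvature of $E$ is $\kappa(E):=1-W(E)/c(E)$, where
\[
c(x_1,\dots,x_n):=\min_{z\in M}\sum_i d_M(x_i,z),\qquad W(E):=\inf_\pi\int_{M^n}c\dd\pi,
\]
and $\pi$ ranges over the couplings of $m_{x_1},\dots,m_{x_n}$. A point attaining $c(E)$ is a \emph{median} of $E$.
\end{definition}

We use the barycenter form of this problem (\cite{CE}, \cite[Proposition 1]{AGE}):
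\begin{equation}\label{eq:bar}
W(E)=\min_{\nu}\sum_iW_1(m_{x_i},\nu),
\end{equation}
where $\nu$ ranges over the probability measures on $M$.

Given $p\in M$ and an orthonormal frame at $p$, the \emph{chart at $p$} is the map $z\mapsto\exp_p(\eps z)$, with all lengths divided by $\eps$. The metric in this chart is
\begin{equation}\label{eq:metric}
g^\eps_z(a,a)=|a|^2-\frac{\eps^2}{3}\Rm_p(a,z,z,a)+O(\eps^3).
\end{equation}
It is smooth in $z$, in the frame and in $\eps$, including at $\eps=0$. Hence the expansions of smooth maps below hold together with their spatial derivatives, uniformly on bounded sets and in the frame. We write $d^\eps$ and $W^\eps$ for the rescaled distance and Wasserstein distance, $W^0$ for the Euclidean Wasserstein distance, and $\mu^\eps_y$ for $m_{\exp_p(\eps y)}$ read in the chart. Rays from the origin are unit speed geodesics. For small $\eps$, the ball $D:=\{|z|\le10\}$ is geodesically convex, and the distance to any of its points is a geodesically convex function on it.

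A median lies within $2\eps$ of some vertex, and therefore within $4\eps$ of all of them. Suppose that the vertices have coordinates $v_i$, with $r_i:=|v_i|\le4$. Every point of the supports of the $\mu^\eps_{v_i}$ is closer to the origin than to any point outside $D$. So all medians lie in $D$, and all minimizers in \eqref{eq:bar} are supported in $D$. By convexity and the first variation formula, the origin is a median if and only if there are vectors $u_i$ with
\begin{equation}\label{eq:balance}
\sum_iu_i=0,\qquad |u_i|\le1,\qquad u_i=v_i/r_i\ \text{ whenever }v_i\ne0.
\end{equation}
The same condition says that the origin is a Euclidean median of the $v_i$.

\subsection{Transport Between Two Balls}
We first parametrize the random walk by Moser's method \cite{Moser}.

\begin{lemma}\label{lem:T}
There are maps $T_y:\overline\BB\to D$, for $|y|\le4$, which are smooth in $(y,z)$, push $\mu$ forward to $\mu^\eps_y$, and satisfy
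\[
|T_y(z)-y-z|+\|\partial_yT_y(z)-I\|\le C\eps^2 .
\]
\end{lemma}
\begin{proof}
The map $\Psi_y(z):=\exp^{g^\eps}_y((g^\eps_y)^{-1/2}z)=y+z+O(\eps^2)$ is a diffeomorphism of $\overline\BB$ onto the closed unit $g^\eps$-ball about $y$. It pulls $\mu_y^\eps$ back to $\rho_y\mu$, where $\rho_y=1+O(\eps^2)$ and $\int\rho_y\dd\mu=1$. Let $\chi_y$ be the solution with mean zero of the Euclidean Neumann problem $\Delta\chi_y=1-\rho_y$ on $\BB$. The solution operator is linear and bounded from $C^{k,1/2}$ to $C^{k+2,1/2}$ for every $k$. Hence $\chi_y$ is smooth in $(y,z)$ and is $O(\eps^2)$ with its derivatives.

The field $\nabla\chi_y/(1-s+s\rho_y)$ is tangent to $\partial\BB$, and the densities $1-s+s\rho_y$, $0\le s\le1$, solve its continuity equation. Its time-one flow $\Theta_y=\mathrm{id}+O(\eps^2)$ therefore pushes $\mu$ to $\rho_y\mu$. Take $T_y:=\Psi_y\circ\Theta_y$.
\end{proof}

For a unit vector $u$, put $Y_t(z):=\partial_tT_{tu}(z)=u+O(\eps^2)$. For every smooth $h$ on $D$ and $0\le r\le4$,
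\begin{equation}\label{eq:flow}
\int h\dd(\mu^\eps_{ru}-\mu^\eps_0)=\int_0^r\!\!\int \mathrm{d}h_{T_{tu}(z)}(Y_t(z))\dd\mu(z)\dd t .
\end{equation}
In particular,
\begin{equation}\label{eq:test}
\Big|\int h\dd(\mu^\eps_{ru}-\mu^\eps_0)\Big|\le r\big(\|\partial_uh\|_\infty+C\eps^2\|\mathrm{d}h\|_\infty\big).
\end{equation}
We also need an elementary inequality. If $e$ is a unit vector in an inner product space and $t>0$, then
\begin{equation}\label{eq:defect}
|te+\zeta|-\langle e,te+\zeta\rangle\le\min\big\{2|\zeta|,\ |\zeta|^2/(2t)\big\}.
\end{equation}
The first bound is the triangle inequality, and the second follows from $\sqrt{t^2+s}\le t+s/(2t)$.

The potential in the next lemma is the one used by Ollivier \cite[Section 8]{Oll}, see also \cite{ALP}. We follow it to one more order. With $\gamma_u(t):=\exp_p(tu)$, put
\[
I_p(ru):=\int_0^r\Ric\big(\dot\gamma_u(\eps t),\dot\gamma_u(\eps t)\big)\dd t .
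\]

\begin{lemma}\label{lem:f}
For each unit vector $u$ there is a smooth function $f_u$ on $D$ with $|\mathrm{d}f_u|_{g^\eps}=1$ and
\begin{equation}\label{eq:f}
f_u(z)=\langle u,z\rangle+\eps^2P_u(z)+\eps^3Q_u(z)+O(\eps^4),\qquad P_u(z):=-\tfrac16\langle u,z\rangle\Rm_p(u,z,z,u),
\end{equation}
where $Q_u$ is a homogeneous quartic with bounded coefficients. For $0\le r\le4$, both $\int f_u\dd(\mu^\eps_{ru}-\mu^\eps_0)$ and $W^\eps(\mu^\eps_{ru},\mu^\eps_0)$ are equal to
\begin{equation}\label{eq:pair}
r-\beta\eps^2I_p(ru)+O(\eps^4r).
\end{equation}
\end{lemma}
\begin{proof}
Let $F$ be the signed distance to the image under $\exp_p$ of a small disc in $u^\perp$, with $\nabla F(p)=u$. It is smooth on a ball of fixed radius about $p$, with bounds uniform in $(p,u)$. It satisfies $|\nabla F|=1$, $F(\gamma_u(t))=t$ and $\nabla F(\gamma_u(t))=\dot\gamma_u(t)$. The second fundamental form of the hypersurface vanishes at $p$, and $\mathrm{Hess}\,F(\nabla F,\cdot)=0$, so $\mathrm{Hess}\,F(p)=0$.

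Put $f_u(z):=\eps^{-1}F(\exp_p(\eps z))$. Taylor's formula gives an expansion of the form \eqref{eq:f}, with a cubic $P_u$ vanishing on $u^\perp$. By \eqref{eq:metric}, the terms of order $\eps^2$ in $|\mathrm{d}f_u|_{g^\eps}^2=1$ give $2\partial_uP_u+\frac13\Rm_p(u,z,z,u)=0$. Since $\Rm_p(u,z,z,u)$ is constant in the direction $u$, the formula for $P_u$ follows.

Let $\theta_y$ be the volume density in normal coordinates at $y$. The function
\[
\int F\dd m_y=\frac{\int F(\exp_y(\eps z))\,\theta_y(\eps z)\dd\mu(z)}{\int\theta_y(\eps z)\dd\mu(z)}
\]
is smooth in $(y,\eps)$ and even in $\eps$. As $\theta_y(\eps z)=1+O(\eps^2)$ and $\int z_jz_k\dd\mu=\delta_{jk}/(d+2)$, it equals $F(y)+\beta\eps^2\Delta F(y)+\eps^4H(y,\eps)$ with $H$ smooth. Bochner's formula for $|\nabla F|=1$ gives
\[
\frac{\mathrm d}{\mathrm dt}\Delta F(\gamma_u(t))=-\Ric(\dot\gamma_u,\dot\gamma_u)-|\mathrm{Hess}\,F|^2=-\Ric(\dot\gamma_u,\dot\gamma_u)+O(t^2).
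\]
Subtracting the value at $y=p$ from the value at $y=\gamma_u(\eps r)$, and dividing by $\eps$, proves \eqref{eq:pair} for the integral.

Since $f_u$ is $1$-Lipschitz, this integral is a lower bound for $W^\eps(\mu^\eps_{ru},\mu^\eps_0)$. The coupling $(T_0,T_{ru})$ gives the upper bound $\int_0^r\!\int|Y_t|_{g^\eps}\dd\mu\dd t$. The $g^\eps$-gradient $\nabla^\eps f_u=u+O(\eps^2)$ is a unit vector within $C\eps^2$ of $Y_t$. So \eqref{eq:defect} gives $|Y_t|_{g^\eps}\le\mathrm{d}f_u(Y_t)+C\eps^4$. By \eqref{eq:flow}, the two bounds differ by at most $C\eps^4r$.
\end{proof}

\subsection{Curvature of a General Hyperedge}
Let $\mathcal H_k$ be the space of homogeneous polynomials of degree $k$ on $\R^d$. We identify them with symmetric $k$-tensors and use the Hilbert--Schmidt inner product. For a unit vector $u$, the operator $L_uq:=q\circ\Pi_u$ is the restriction of $\Pi_u^{\otimes k}$. It is thus the orthogonal projection onto $\{q\in\mathcal H_k:\partial_uq=0\}$. The next lemma is a standard duality from the theory of ridge functions, cf.\ \cite{LP}.

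\begin{lemma}\label{lem:ridge}
If the unit vectors $e_1,\dots,e_m$ span distinct lines, then
\[
L_{e_1}\mathcal H_k+\dots+L_{e_m}\mathcal H_k=\{P\in\mathcal H_k:\partial_{e_1}\cdots\partial_{e_m}P=0\}.
\]
This space is all of $\mathcal H_k$ if and only if $m>k$.
\end{lemma}
\begin{proof}
The orthogonal complement of the left side consists of the polynomials vanishing on every hyperplane $e_j^\perp$. These are the multiples of $\prod_j\langle e_j,z\rangle$ in $\mathcal H_k$. The adjoint of multiplication by $\langle e,z\rangle$ is a positive multiple of $\partial_e$, and both claims follow.
\end{proof}

\begin{definition}
Let $p$ be any median of a hyperedge $E$, and use the chart at $p$. The \emph{mean Ricci curvature} of $E$ is
\[
\overline\Ric(E):=\frac{\sum_iI_p(v_i)}{\sum_ir_i}.
\]
The \emph{spread} $\sigma_k\in[0,1]$ is the least eigenvalue of $A_k:=\frac1n\sum_{i:\,v_i\ne0}L_{u_i}$ on $\mathcal H_k$.
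\end{definition}

Thus $\overline\Ric(E)$ is the average of $\Ric(\dot\gamma,\dot\gamma)$, by arc length, over the geodesics from $p$ to the vertices. By Lemma~\ref{lem:ridge}, $\sigma_k>0$ exactly when the nonzero $v_i$ span more than $k$ lines.

\begin{theorem}\label{thm:general}
Every hyperedge $E$ satisfies
\[
-C\eps^4\le\kappa(E)-\frac{\eps^2}{2(d+2)}\overline\Ric(E)\le C\min\Big\{\eps^2,\frac{\eps^4}{\sigma_3^2}\Big\}+C\min\Big\{\eps^3,\frac{\eps^6}{\sigma_4^2}\Big\}.
\]
The constant $C$ does not depend on the number or the positions of the vertices.
\end{theorem}
\begin{proof}
Take $u_i$ as in \eqref{eq:balance}. To allow for a vertex at the origin, extend $f_u$, $P_u$ and $Q_u$ to $|u|\le1$ as positively homogeneous functions of degree one in $u$. Put $\ell:=\sum_ir_i=c(E)/\eps$. By Lemma~\ref{lem:f},
\begin{equation}\label{eq:J}
J:=\sum_i\int f_{u_i}\dd(\mu^\eps_{v_i}-\mu^\eps_0)=\ell\big(1-\beta\eps^2\overline\Ric(E)+O(\eps^4)\big).
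\end{equation}
Choosing $\nu=m_p$ in \eqref{eq:bar}, as in \cite{AGE}, and using Lemma~\ref{lem:f} again, we get
\begin{equation}\label{eq:upper}
W(E)/\eps\le J+C\eps^4\ell.
\end{equation}
This proves the left inequality.

For the right inequality, let $\omega$ be the sum of the two minima, so that $\eps^4\le\omega\le2\eps^2$. The linear terms in \eqref{eq:f} cancel by \eqref{eq:balance}, which leaves
\[
\frac1n\sum_if_{u_i}=\eps^2R_3+\eps^3R_4+O(\eps^4),\qquad R_k\in\mathcal H_k,\quad\|R_k\|\le C.
\]
Let $\mathcal K:=\{k\in\{3,4\}:\sigma_k^2\ge\eps^{k-1}\}$. Put $h_i:=0$ if $v_i=0$, and otherwise
\[
h_i:=\sum_{k\in\mathcal K}\eps^{k-1}L_{u_i}A_k^{-1}R_k .
\]
Then $\partial_{u_i}h_i=0$ and $\frac1n\sum_ih_i=\sum_{k\in\mathcal K}\eps^{k-1}R_k$. We have $\eps^{k-1}/\sigma_k\le\sqrt\omega$ for $k\in\mathcal K$, and $\eps^{k-1}\le\omega$ for $k\notin\mathcal K$. With $\bar h:=\frac1n\sum_i(f_{u_i}-h_i)$, it follows that
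\[
\|\mathrm dh_i\|_\infty\le C\sqrt\omega,\qquad\|\mathrm d\bar h\|_\infty\le C\omega .
\]

The functions $\varphi_i:=f_{u_i}-h_i-\bar h$ sum to zero. Because $\partial_{u_i}h_i=0$ and $\nabla^\eps f_{u_i}=u_i+O(\eps^2)$,
\[
|\mathrm d(f_{u_i}-h_i)|^2_{g^\eps}\le1-2\,\mathrm dh_i(\nabla^\eps f_{u_i})+|\mathrm dh_i|^2_{g^\eps}\le1+C\eps^2\sqrt\omega+C\omega\le1+C\omega .
\]
So each $\varphi_i$ is $(1+C\omega)$-Lipschitz on $D$. We now apply weak duality for Wasserstein medians, cf.\ \cite[Section 5]{CCE}. For every probability measure $\nu$ on $D$,
\[
(1+C\omega)\sum_iW^\eps(\mu^\eps_{v_i},\nu)\ge\sum_i\int\varphi_i\dd(\mu^\eps_{v_i}-\nu)=\sum_i\int\varphi_i\dd(\mu^\eps_{v_i}-\mu^\eps_0)\ge J-C\omega\ell .
\]
The last step is \eqref{eq:test}, applied to $h_i$ and to $\bar h$. Minimizing over $\nu$ and using \eqref{eq:J} completes the proof.
\end{proof}

\section{Hyperedges of Fixed Shape}\label{sec:shape}
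When $\sigma_3=0$, Theorem~\ref{thm:general} leaves the term of order $\eps^2$ undetermined. In this section we find that term for every shape. Fix $p\in M$ and distinct $v_1,\dots,v_n\in T_pM\cong\R^d$, with $n\ge2$ and mutual distances less than $2$, translated so that the origin is a Euclidean median. For small $\eps$, the set $E_\eps:=\{\exp_p(\eps v_i)\}$ is a hyperedge, and $p$ is a median of it by \eqref{eq:balance}. Constants in this section may depend on the $v_i$.

\begin{definition}
The configuration $(v_i)$ is a \emph{tripod} if no $v_i$ is zero, the $v_i$ span exactly three lines, and at least one of these lines carries different numbers of points on the two sides of the origin.
\end{definition}

Suppose that no $v_i$ is zero. Let $e_1,\dots,e_m$ be unit vectors along the lines spanned by the $v_i$, and put $w_j:=\#\{i:u_i=e_j\}-\#\{i:u_i=-e_j\}$. We orient $e_j$ so that $w_j\ge0$. Condition \eqref{eq:balance} reads $\sum_jw_je_j=0$. For a tripod, this forces all three $w_j$ to be positive and the three lines to lie in one plane.

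Let $\mu_i$ be the translate of $\mu$ by $v_i$, and let $\mathcal M$ be the set of minimizers of $\nu\mapsto\sum_iW^0(\mu_i,\nu)$. This is a weakly compact convex set of probability measures on $D$, and it depends only on the Euclidean configuration. As before, $\ell=\sum_ir_i$.

\begin{theorem}\label{thm:shape}
For every configuration,
\[
\lim_{\eps\to0}\frac{\kappa(E_\eps)}{\eps^2}=\frac{1}{2(d+2)}\,\frac{\sum_ir_i\Ric_p(u_i,u_i)}{\sum_ir_i}+\mathcal A ,
\]
where $\mathcal A=0$ unless the configuration is a tripod. For a tripod whose plane has sectional curvature $K$,
\[
\mathcal A=\alpha_+\max\{K,0\}+\alpha_-\max\{-K,0\},\qquad
\alpha_\pm:=\frac1{6\ell}\max_{\nu\in\mathcal M}\Big(\pm\int\sum_i\langle u_i,z\rangle^3\dd\nu(z)\Big),
\]
and both $\alpha_+$ and $\alpha_-$ are strictly positive.
\end{theorem}
\begin{proof}
Put $P:=\sum_iP_{u_i}$, $\Gamma:=\max_{\nu\in\mathcal M}\int P\dd\nu$ and $\Gamma_\eps:=\eps^{-2}(J-W(E_\eps)/\eps)$. By \eqref{eq:J}, it suffices to show that $\Gamma_\eps\to\Gamma$, that $\Gamma=\ell\mathcal A$, and that $\alpha_\pm>0$ for tripods. Since $P$ is odd, $\int P\dd\mu=0$. So by \eqref{eq:f}, uniformly over probability measures $\nu$ on $D$,
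\begin{equation}\label{eq:lin}
\sum_i\int f_{u_i}\dd(\mu^\eps_{v_i}-\nu)=J-\eps^2\int P\dd\nu+O(\eps^3).
\end{equation}

\emph{Step 1: the set $\mathcal M$.} We start as in \cite[Example 2.8]{CCE}. If $\nu$ has mean $b$, then $W^0(\mu_i,\nu)\ge\langle u_i,v_i-b\rangle$. The right sides sum to $\ell$, and $\nu=\mu$ attains this value. Hence $\mu\in\mathcal M$, and $\nu\in\mathcal M$ if and only if all $n$ inequalities are equalities.

For $v_i\neq0$, equality means that $\nu$ and $\mu_i$ have a coupling $(Z,X)$ with $X-Z\in[0,\infty)u_i$. Equivalently, $(\Pi_{u_i})_\#\nu=(\Pi_{u_i})_\#\mu$, and on almost every line directed by $u_i$ the conditional distribution functions of $\nu$ and $\mu_i$ satisfy $G_\nu\ge G_i$. In particular,
\begin{equation}\label{eq:kill}
\int L_{u_i}q\dd\nu=\int L_{u_i}q\dd\mu=0\qquad(\nu\in\mathcal M,\ q\in\mathcal H_3,\ v_i\ne0).
\end{equation}

\emph{Step 2: general bounds.} Let $\nu_\eps$ minimize $\sum_iW^\eps(\mu^\eps_{v_i},\cdot)$. By \eqref{eq:metric} and Lemma~\ref{lem:T}, these functionals converge to $\sum_iW^0(\mu_i,\cdot)$, uniformly over probability measures on $D$. So every weak cluster point of $\nu_\eps$ lies in $\mathcal M$. The $f_{u_i}$ are $1$-Lipschitz, so \eqref{eq:lin} gives $\Gamma_\eps\le\int P\dd\nu_\eps+O(\eps)$. Together with \eqref{eq:upper}, this shows that
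\[
0\le\liminf\Gamma_\eps\le\limsup\Gamma_\eps\le\Gamma .
\]

\emph{Step 3: $\Gamma=0$ except for tripods.} Note that $P_{su}=sP_u$ for $-1\le s\le1$. If the $v_i$ lie on one line through the origin, then $P=0$ by \eqref{eq:balance}. Suppose that they do not, and that one of them, say $v_1$, is zero. The mean $b$ of any $\nu\in\mathcal M$ lies on all the lines $\R u_i$, $i\ge2$, so $b=0$. Equality for $i=1$ then gives $W^0(\mu,\nu)=0$. Thus $\mathcal M=\{\mu\}$ and $\Gamma=0$.

Now suppose that no $v_i$ is zero. If $m\ge4$, then $\Gamma=0$ by Lemma~\ref{lem:ridge} and \eqref{eq:kill}. If $m\le3$ and the configuration is not a tripod, then every $w_j$ vanishes, and $P=\sum_jw_jP_{e_j}=0$. From here on the configuration is a tripod.

\emph{Step 4: $\liminf\Gamma_\eps\ge\Gamma$.} Fix $\nu\in\mathcal M$ and $0<\lambda<1$, and put $\nu':=(1-\lambda)\nu+\lambda\mu$. Fix $i$. On almost every line directed by $u_i$, the function $G_i$ is the distribution function of a uniform law on an interval, and
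\[
G_{\nu'}(s)\ge(1-\lambda)G_i(s)+\lambda G_i(s+r_i).
\]
The right side is continuous, and it exceeds $G_i(s)$ whenever $0<G_i(s)<1$. So every quantile of $G_{\nu'}$ at a level in $(0,1)$ is strictly smaller than the corresponding quantile of $G_i$. Coupling by quantiles on each line gives a coupling $(Z,X)$ of $\nu'$ and $\mu_i$ in which $X=Z+tu_i$, with $t>0$ almost surely.

The point $X^\eps:=T_{v_i}(X-v_i)$ has law $\mu^\eps_{v_i}$. At every point of the straight segment from $Z$ to $X^\eps$ we have $X^\eps-Z=t\nabla^\eps f_{u_i}+O(\eps^2)$. Integrating \eqref{eq:defect} along this segment gives
\[
d^\eps(Z,X^\eps)\le f_{u_i}(X^\eps)-f_{u_i}(Z)+C\eps^2\min\{1,\eps^2/t\}.
\]
The law of $t$ does not depend on $\eps$, so the last term has expectation $o(\eps^2)$ by dominated convergence. Summing over $i$ and using \eqref{eq:lin}, we obtain $W(E_\eps)/\eps\le J-\eps^2(1-\lambda)\int P\dd\nu+o(\eps^2)$. Let $\eps\to0$, then $\lambda\to0$, and maximize over $\nu$.

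\emph{Step 5: the value of $\Gamma$.} Put $S(z):=\sum_i\langle u_i,z\rangle^3$ and $\partial_j:=\partial_{e_j}$. On the plane of the tripod,
\[
P(z)=-\frac K6\sum_i\langle u_i,z\rangle\big(|z|^2-\langle u_i,z\rangle^2\big)=\frac K6S(z).
\]
Hence the constant $\partial_1\partial_2\partial_3(P-\frac K6S)$ is zero. By Lemma~\ref{lem:ridge} and \eqref{eq:kill}, $\int P\dd\nu=\frac K6\int S\dd\nu$ for all $\nu\in\mathcal M$. Thus $\Gamma=\ell\mathcal A$.

\emph{Step 6: positivity.} The vectors $w_je_j$ are the sides of a nondegenerate triangle. Let $\vartheta_j$ be the opposite angles. Then $w_j=w\sin\vartheta_j$ for some $w>0$, and $\langle e_k,e_l\rangle=-\cos\vartheta_j$ when $\{j,k,l\}=\{1,2,3\}$. Since $\sin(\vartheta_1+\vartheta_2+\vartheta_3)=0$,
\[
\partial_1\partial_2\partial_3S=6w\sum_j\sin\vartheta_j\cos\vartheta_k\cos\vartheta_l=6w\sin\vartheta_1\sin\vartheta_2\sin\vartheta_3>0 .
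\]
We perturb $\mu$ by a function that is invisible in the three directions, a device familiar from tomography \cite{SSW}. Let $\phi$ be smooth and supported in $\{|z|<1/2\}$, with integral one, and put $\nu_s:=\mu+s(\partial_1\partial_2\partial_3\phi)\dd z$. For small $|s|$, this is a probability measure with the same projection as $\mu$ along each $e_j$. If $u_i=\pm e_j$, the integral of the density of $\nu_s-\mu_i$ over the half-line $z+(-\infty,0]u_i$ is
\[
\frac1{|\BB|}\int_{-r_i}^01_\BB(z+tu_i)\dd t\ \pm\ s\,\partial_k\partial_l\phi(z).
\]
The first term is nonnegative everywhere, and it is at least $\min\{r_i,1/2\}/|\BB|$ on the support of $\phi$. So for small $|s|$ the whole expression is nonnegative, and $\nu_s\in\mathcal M$ by Step~1. Finally, $\int S\dd\nu_s=-s\,\partial_1\partial_2\partial_3S$ takes both signs. Hence $\alpha_\pm>0$.
\end{proof}

\section{Examples}\label{sec:examples}
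The first two examples show that the orders $\eps^2$ and $\eps^4$ in Theorem~\ref{thm:general} are both attained. The third shows that recovering scalar curvature requires an assumption on how the vertices are distributed.

\begin{example}[Triangles]
A triangle with all angles less than $2\pi/3$, centered at its Fermat point, is a tripod with $w_1=w_2=w_3=1$. On a surface with Gauss curvature $K(p)\neq0$, Theorem~\ref{thm:shape} gives $\lim\kappa(E_\eps)/\eps^2>K(p)/8$ for such a triangle. For every other triangle the limit is $K(p)/8$.

This behavior is special to three vertices. The weights of a tripod satisfy the strict triangle inequalities, and $n-\sum_jw_j$ is even and nonnegative. So there are no tripods with $n=2$ or $n=4$. For $n\ge5$, the translates of tripods depend on $n+3d-3<nd$ parameters, and so they form a null set.
\end{example}

\begin{example}[The round sphere]\label{ex:sphere}
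Let $M$ be the unit $2$-sphere, so that $\beta\,\overline\Ric(E)=\beta\,\Scal=1/8$. Let $F$ be the latitude, let $y_s$ be the point of latitude $s$ on a fixed meridian, and put $a(s):=\int F\dd m_{y_s}$. For small $s>0$, the positive part of $m_{y_s}-m_{y_{-s}}$ lies in the northern hemisphere, and its mirror image is the negative part. Reflection therefore gives $W_1(m_{y_s},m_{y_{-s}})\le2a(s)$. Subdividing a geodesic, we get $W_1(m_x,m_y)\le a'(0)\,d_M(x,y)$ for all $x,y$. Differentiating the moving cap gives
\begin{align*}
a'(0)&=\frac{\sin\eps}{2\pi(1-\cos\eps)}\int_0^{2\pi}\arcsin(\sin\eps\cos t)\cos t\dd t\\
&=\frac{1+\cos\eps}2\Big(1+\frac{\sin^2\eps}8+\frac{3\sin^4\eps}{64}+O(\eps^6)\Big)=1-\frac{\eps^2}8-\frac{\eps^4}{192}+O(\eps^6).
\end{align*}
Taking $\nu=m_p$ in \eqref{eq:bar}, with $p$ a median, shows that every hyperedge satisfies $\kappa(E)\ge\eps^2/8+\eps^4/192-C\eps^6$.
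\end{example}

\begin{example}[Anisotropic hyperedges]\label{ex:aniso}
Let the coordinates of $E_N$ in the chart at $x$ be symmetric about the origin, so that $x$ is a median. Suppose that their empirical measures converge to $\rho\mu$, for a fixed even positive density $\rho$. Then $\sigma_3$ and $\sigma_4$ have positive limits, by Lemma~\ref{lem:ridge}. By Theorem~\ref{thm:general}, every cluster point of $\kappa(E_N)/(\beta\eps^2)$ is within $O_\rho(\eps)$ of the mean of $\Ric_x(v/|v|,v/|v|)$ with weight $|v|\rho(v)\dd\mu(v)$. A suitable $\rho$ makes this mean any prescribed number strictly between the extreme eigenvalues of $\Ric_x$.
\end{example}

\section{Convergence to the Scalar Curvature}\label{sec:scalar}
The proof of \eqref{eq:AGE} in \cite{AGE} applies the law of large numbers to the vertices of $E_N$. It therefore concerns hyperedges whose empirical measures converge to $m_x$. Example~\ref{ex:aniso} shows that a condition of this kind is needed for either inequality, and we take it as our only hypothesis. We begin with two lemmas.

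Let $\mathcal F$ be the finite family of functions $v\mapsto|v|^jq(v/|v|)$ on $\R^d$, where $j\in\{0,1,2\}$ and $q$ is a monomial of degree at most $8$. We give them the value $0$ at the origin. Those with $j\ge1$ are Lipschitz on bounded sets. For a hyperedge with coordinates $y_1,\dots,y_n$ in a chart at $x$, put
\[
\tau(E,x):=\max_{\psi\in\mathcal F}\Big|\frac1n\sum_i\psi(y_i)-\int\psi\dd\mu\Big| .
\]

\begin{lemma}\label{lem:disc}
Every hyperedge $E\subset B(x,2\eps)$ satisfies $|\kappa(E)-\beta\eps^2\Scal(x)|\le C\eps^2\big(\eps^2+\tau(E,x)\big)$.
\end{lemma}
\begin{proof}
Put $\eta:=\eps^2+\tau(E,x)$. Theorem~\ref{thm:general} gives $|\kappa(E)|\le C\eps^2$, so we may assume that $\eta$ is smaller than any fixed constant. Let $p$ be a median, and let $a$ be its coordinate in the chart at $x$. Then $|a|\le6$.

We first locate the median. The map $\Lambda(a,y):=(g^\eps_a)^{1/2}(\exp_a^{g^\eps})^{-1}(y)$ gives the coordinate of $y$ in a chart at the point $a$. It equals $y-a+O(\eps^2)$ with its derivatives, and it vanishes at $y=a$. Hence
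\begin{equation}\label{eq:change}
|\Lambda(a,y)-(y-a)|\le C\eps^2|y-a| .
\end{equation}
For $a\ne y$, the differential of $d^\eps(a,y)$ in $a$ is $-(g^\eps_a)^{1/2}\Lambda/|\Lambda|$. So by \eqref{eq:change}, the function $a\mapsto d^\eps(a,y)-|y-a|$ is $C\eps^2$-Lipschitz. For $0<|y|\le2$ and $u=y/|y|$, the identity $|y-a|^2-\langle u,y-a\rangle^2=|\Pi_ua|^2$ and the bound $|y-a|\le8$ give
\[
|y-a|-|y|\ge-\langle u,a\rangle+\tfrac1{16}|\Pi_ua|^2 .
\]
For $y=0$ the left side is nonnegative. Averaging over the vertices, we find
\[
0\ge\frac1n\sum_i\big(d^\eps(a,y_i)-d^\eps(0,y_i)\big)\ge-C\eta|a|+\frac1{16}\Big(\frac{d-1}d-C\eta\Big)|a|^2 .
\]
Thus $|a|\le C\eta$. The coordinates $v_i:=\Lambda(a,y_i)$ in the chart at $p$ therefore satisfy $|v_i-y_i|\le C\eta$, and
\begin{equation}\label{eq:moments}
\frac1n\sum_i\psi(v_i)=\int\psi\dd\mu+O(\eta)\qquad\text{for all }\psi\in\mathcal F\text{ with }j\ge1 .
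\end{equation}

Next we bound the spreads. For $k\le4$, the entries of $L_u$ on $\mathcal H_k$ are polynomials of degree at most $8$ in $u$. Since $r_i\le4$, \eqref{eq:moments} gives, in the sense of quadratic forms,
\[
4A_k\ge\frac1n\sum_{v_i\neq0}r_iL_{u_i}=\int|v|L_{v/|v|}\dd\mu(v)+O(\eta).
\]
The integral is positive definite by Lemma~\ref{lem:ridge}. So $\sigma_3,\sigma_4\ge1/C$, and Theorem~\ref{thm:general} gives $\kappa(E)=\beta\eps^2\overline\Ric(E)+O(\eps^4)$.

Finally, Taylor's formula gives
\[
I_p(ru)=r\Ric_p(u,u)+\tfrac12\eps r^2(\nabla_u\Ric)_p(u,u)+O(\eps^2).
\]
The components of $\Ric$ and $\nabla\Ric$ in the frames at $p$ and at $x$ differ by $O(\eps|a|)$. The second term is odd in $u$, so its $\mu$-integral vanishes. By \eqref{eq:moments},
\[
\frac1n\sum_iI_p(v_i)=\frac d{d+1}\Scal(x)+O(\eta),\qquad\frac1n\sum_ir_i=\frac d{d+1}+O(\eta).
\]
Hence $\overline\Ric(E)=\Scal(x)+O(\eta)$.
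\end{proof}

\begin{lemma}\label{lem:cont}
For each $x$ there is a number $\kappa_\eps(x)$ with the following property. If the empirical measure $\pi_E$ of a finite set $E\subset B(x,\eps)$ satisfies $W_1(\pi_E,m_x)\le\eps/C$, then $c(E)\ge|E|\eps/C$ and $|\kappa(E)-\kappa_\eps(x)|\le CW_1(\pi_E,m_x)/\eps$.
\end{lemma}
\begin{proof}
For a probability measure $\pi$ on $B(x,\eps)$, put
\[
\bar c(\pi):=\inf_z\int d_M(y,z)\dd\pi(y),\qquad\overline W(\pi):=\inf_\nu\int W_1(m_y,\nu)\dd\pi(y).
\]
At $\pi=\pi_E$ these are $c(E)/|E|$ and $W(E)/|E|$. Lemma~\ref{lem:f} gives $W_1(m_y,m_{y'})\le2d_M(y,y')$ for nearby points, and hence for all points. So both functionals are $2$-Lipschitz for $W_1$, and $\overline W\le2\bar c$. Also $\bar c(m_x)\ge\eps/C$, because a ball of radius $\eps/2$ has $m_x$-measure at most $1/2$. Take $\kappa_\eps(x):=1-\overline W(m_x)/\bar c(m_x)$.
\end{proof}

\begin{theorem}\label{thm:main}
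There are $C,\eps_0>0$, depending only on $M$, such that the following holds for $0<\eps\le\eps_0$.
\begin{itemize}
\item[(a)] Let $E_N\subset B(x,\eps)$ be hyperedges whose empirical measures converge weakly to $m_x$. Then $\kappa(E_N)$ converges, and
\[
\Big|\lim_{N\to\infty}\kappa(E_N)-\frac{\eps^2}{2(d+2)}\Scal(x)\Big|\le C\eps^4 .
\]
On the round $2$-sphere, $C\eps^4$ cannot be replaced by $o(\eps^4)$.
\item[(b)] Let $V_N$ consist of $N\ge2$ independent uniform points of $M$, where $N\eps^d\ge C\log N$. Then, with probability at least $1-N^{-2}$,
\[
\sup_{x\in M}\Big|\frac{2(d+2)}{\eps^2}\,\kappa\big(V_N\cap B(x,\eps)\big)-\Scal(x)\Big|\le C\bigg(\eps^2+\sqrt{\frac{\log N}{N\eps^d}}\bigg).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:cont}, $\kappa(E_N)\to\kappa_\eps(x)$. The functions in $\mathcal F$ are bounded on $\BB$ and continuous away from the origin, and $\mu_0^\eps$ has density $1+O(\eps^2)$ with respect to $\mu$. Hence $\limsup_N\tau(E_N,x)\le C\eps^2$, and Lemma~\ref{lem:disc} gives
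\begin{equation}\label{eq:limit}
|\kappa_\eps(x)-\beta\eps^2\Scal(x)|\le C\eps^4 .
\end{equation}
Sharpness follows from Example~\ref{ex:sphere}.

(b) Choose an $(\eps/N)$-net of $M$ with at most $C(N/\eps)^d\le CN^{d+1}$ points, and a chart at each of them. Fix a net point $x'$ and $\psi\in\mathcal F\cup\{1\}$. The sum of $\psi$ over the coordinates of the points of $V_N\cap B(x',\eps)$ is a sum of $N$ independent bounded variables, with total variance at most $CN\eps^d$. Its mean is
\[
N\,\frac{\mathrm{vol}(B(x',\eps))}{\mathrm{vol}(M)}\Big(\int\psi\dd\mu+O(\eps^2)\Big).
\]
The number of sample points in the shell $\{|d_M(x',\cdot)-\eps|\le\eps/N\}$ is binomial, with mean at most $C$. Apply Bernstein's inequality and a union bound. With probability at least $1-N^{-2}$, all these sums are within $C\sqrt{N\eps^d\log N}$ of their means, and all these shells contain at most $C\log N$ points.

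Work on this event, and let $x$ be within $\eps/N$ of a net point $x'$. The set $E:=V_N\cap B(x,\eps)$ lies in $B(x',2\eps)$, and it differs from $V_N\cap B(x',\eps)$ only in the shell. If the constant in the hypothesis is large enough, it follows that $|E|\ge2$ and
\[
\tau(E,x')\le C\eps^2+C\sqrt{\frac{\log N}{N\eps^d}} .
\]
Now apply Lemma~\ref{lem:disc} at $x'$, and use $|\Scal(x)-\Scal(x')|\le C\eps/N$.
\end{proof}

Part (a) proves the conjecture of \cite{AGE} and improves the error in \eqref{eq:AGE}. Part (b) allows $\eps\to0$ and $N\to\infty$ together, provided that the size of the hyperedges grows faster than $\log N$.

Like \eqref{eq:AGE}, Theorem~\ref{thm:main} uses the random walk of the manifold. A comparison of the kind made for edges in \cite{GW,HB} transfers it to a finite vertex set $V\subset M$. Join two vertices at distance less than $2\eps$ by an edge of length $d_M$, and let $d_V$ be the shortest path metric. Let $\widehat m_y$ be uniform on $V\cap B(y,\eps)$. Define $\widehat c$, $\widehat W$ and $\widehat\kappa$ by Definition~\ref{def:kappa} in the finite space $(V,d_V,\widehat m)$.

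\begin{corollary}\label{cor:discrete}
Suppose that the normalized volume of $M$ and the uniform measure on $V$ have a coupling $(X,Y)$ with $d_M(X,Y)\le\delta\le\eps/C$. Then for every $x\in M$,
\[
\Big|\frac{2(d+2)}{\eps^2}\,\widehat\kappa\big(V\cap B(x,\eps)\big)-\Scal(x)\Big|\le C\Big(\eps^2+\frac\delta{\eps^3}\Big).
\]
\end{corollary}
\begin{proof}
Fix $y\in M$ and condition on $Y\in B(y,\eps)$. Then $Y$ has law $\widehat m_y$. The density of $X$ is proportional to a function lying between the indicators of $B(y,\eps-\delta)$ and $B(y,\eps+\delta)$. So the law of $X$ is within $C\delta/\eps$ of $m_y$ in total variation, and $W_1(\widehat m_y,m_y)\le C\delta$.

Every point of $M$ is within $\delta$ of $V$. Cutting a geodesic into pieces of length at most $\eps$, and moving the endpoints to $V$, shows that $d_M\le d_V\le(1+4\delta/\eps)d_M$ on $V$. Moving a median, or a minimizer in \eqref{eq:bar}, to $V$ costs at most $\delta$ per vertex. Formula \eqref{eq:bar} also holds in $(V,d_V)$. Hence $E:=V\cap B(x,\eps)$ satisfies
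\[
|\widehat W(E)-W(E)|+|\widehat c(E)-c(E)|\le C|E|\delta .
\]
Since $\pi_E=\widehat m_x$, Lemma~\ref{lem:cont} now gives $|\widehat\kappa(E)-\kappa_\eps(x)|\le C\delta/\eps$. We conclude by \eqref{eq:limit}.
\end{proof}

For $N$ independent uniform points, such a coupling exists with high probability for $\delta=C(\log N)^{p_d}N^{-1/d}$, where $p_2=3/4$ and $p_d=1/d$ for $d\ge3$ \cite[Theorem 2]{GGHS}. So the fully discrete curvature is consistent when $\eps\to0$ and $\eps^3\gg(\log N)^{p_d}N^{-1/d}$.

\section{Conclusion and Future Work}\label{sec:conclusion}
To leading order, the coarse scalar curvature of a small hyperedge of fixed shape is the mean Ricci curvature along the geodesics from its median, with an additional sectional curvature term for tripods. For hyperedges that fill a ball, it recovers the scalar curvature with an error of optimal order. Several questions remain. We have a variational formula for the constants $\alpha_\pm$, but no closed form, even for equilateral triangles. We do not claim that the range of $\eps$ allowed by Corollary~\ref{cor:discrete} is optimal. Finally, all our results use Riemannian lengths, and they do not address the curvature defined in \cite{AGE} from the unweighted hop distance of a hypergraph.

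\end{document}
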